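# Splitting Without Duality: A Short Proof of the Benefit-of-Splitting Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that cannot see a sensitive attribute may be less accurate than classifiers fitted to each group separately. Wang, Hsu, Diaz, and Calmon call this gap the benefit-of-splitting. Their main theorem bounds it from above and below for the $\ell_1$, $\ell_2$, and KL losses, using a min-max theorem, a measurable selection theorem, and Lagrange multipliers in a function space. We prove the whole theorem in under a page from the triangle inequality, the Cauchy–Schwarz inequality, and the non-negativity of relative entropy. The argument also removes a hypothesis from the $\ell_2$ bounds. It strengthens the $\ell_2$ lower bound to one that is attained at every finite value of the chi-square divergence.

## 1 Introduction

Two populations can attach different outcomes to the same features. The same symptoms, for example, may signal different risks in younger and older patients. A *group-blind* classifier must give both patients one answer, whereas *split* classifiers may answer differently. Where such disparate treatment is permitted, one would like to know how much accuracy it buys.

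Wang, Hsu, Diaz, and Calmon [1] measure this gain by the *benefit-of-splitting*. Their main result [1, Theorem 1] controls it through the disagreement between the groups' labeling functions and the divergence between their feature distributions. They obtain the lower bounds by first solving optimization problems over all measurable classifiers and then estimating the optimal values. This raises two questions:

(i) Can the bounds be proved without solving those problems?

(ii) Does a direct proof give up any strength?

We give a direct proof that recovers every bound and improves one. It rests on three observations.

- Following the group with the larger density at each point incurs loss only on the overlap of the two distributions.
- No classifier can be close to both labeling functions where they are far from each other.
- The KL loss, averaged over the two groups, is a constant plus a relative entropy.

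We next discuss earlier work and fix notation. Section 2 defines the benefit-of-splitting. Section 3 states the theorem, examines its sharpness, and compares the two proofs. Section 4 is an independent complement on the false error rate, and Section 5 concludes. The complete proof of the main theorem is Appendix B.1.

### 1.1 Related Work

**Fair ML.** The closest work is [1], which builds on the decoupled classifiers of Dwork *et al.* [2] and contains the only earlier proof of the theorem that we know. We keep three of its steps: the midpoint classifier, the Cauchy–Schwarz estimate that produces Marton's divergence, and the use of a density-weighted classifier and the chain rule for the KL upper bound. The classifier that follows the larger density also occurs in [1], as an optimizer on the way to the $\ell_1$ lower bound. Here it supplies the $\ell_1$ and $\ell_2$ upper bounds.

**Two-point lower bounds.** Integrating a triangle inequality against the minimum of two densities is Le Cam's method [3]. The $\ell_2$ lower bound in [1] adapts the constrained risk inequality of Brown and Low [4]. Duchi and Ruan [5] showed that such inequalities follow from a pointwise separation bound, a change of measure, and Cauchy–Schwarz. Our $\ell_2$ step is their argument, with the two fixed parameters replaced by functions of the observation.

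**Domain adaptation and information theory.** Triangle inequalities between a classifier and two labeling functions are standard in domain adaptation [6, 7]. Our KL identity is a conditional form of the classical compensation identity (see Topsøe [8]).

The individual tools are thus known. Our contribution is to show that they suffice for the entire theorem, in a stronger form. None of the cited results is assumed in the proof.

### 1.2 Notation and Definitions

Let $X\in\mathcal X$ be the features, $Y\in\{0,1\}$ the label, and $S\in\{0,1\}$ the group, where $\mathcal X$ is any measurable space. A classifier is a measurable map $h:\mathcal X\to[0,1]$. Group $s$ has unlabeled distribution $P_s\triangleq P_{X|S=s}$ and labeling function $y_s(x)\triangleq\Pr(Y=1\mid X=x,S=s)$. We write $\mathbb E_s$ for integration against $P_s$.

Set $P\triangleq(P_0+P_1)/2$, and choose densities $p_s=dP_s/dP\ge0$ with $p_0+p_1=2$ everywhere. Define the *disagreement* and the *overlap* by
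$$\Delta\triangleq|y_1-y_0|,\qquad m\triangleq\min\{p_0,p_1\}.$$
We write $(a)_+\triangleq\max\{a,0\}$ and $(a)_-\triangleq\min\{a,0\}$. The divergences we use are listed in Appendix A. Neither of $P_0,P_1$ needs to be absolutely continuous with respect to the other.

## 2 The Benefit-of-Splitting

**Definition 1** ([1]). For performance measures $L_0,L_1$, the benefit-of-splitting is
$$\epsilon_{\rm split}\triangleq\inf_h\max_s L_s(h)-\max_s\inf_h L_s(h),$$
where $h$ ranges over all classifiers. It is denoted by $\epsilon_{{\rm split},q}$ when $L_s(h)=\mathbb E_s[|h-y_s|^q]$ with $q\in\{1,2\}$, and by $\epsilon_{\rm split,KL}$ when $L_s(h)=\mathbb E_s[\mathrm D_{\rm KL}(y_s\|h)]$.

Each of these three measures is non-negative and vanishes at $h=y_s$. Hence, in all three cases,
$$\epsilon_{\rm split}=\inf_h\max\{L_0(h),L_1(h)\}.\tag{1}$$

## 3 The Bounds on Splitting

Let
$$J\triangleq\mathsf{JS}(P_{X,Y|S=0}\|P_{X,Y|S=1})-\mathsf{JS}(P_0\|P_1).$$

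**Theorem 1.** *For each $s\in\{0,1\}$ and $q\in\{1,2\}$,*
$$\epsilon_{{\rm split},q}\le\min\Big\{\sqrt{\mathbb E_s[\Delta^{2q}]}\,\sqrt{1-\mathrm D_{\rm TV}(P_0\|P_1)},\ \ 2^{-q}\max_{t\in\{0,1\}}\mathbb E_t[\Delta^q]\Big\},\tag{2}$$
$$\epsilon_{{\rm split},1}\ge\frac12\Big(\mathbb E_s[\Delta]-\sqrt{\mathbb E_s[\Delta^2]}\;d_2(P_{1-s}\|P_s)\Big),\tag{3}$$
$$\epsilon_{{\rm split},2}\ge\left(\frac{\mathbb E_s[\Delta]}{1+\sqrt{1+\mathrm D_{\chi^2}(P_s\|P_{1-s})}}\right)^2,\tag{4}$$
*where the right side of (4) is zero if the divergence is infinite. For the KL loss,*
$$J\le\epsilon_{\rm split,KL}\le\min\Big\{2J,\ \max_{t\in\{0,1\}}\mathbb E_t\Big[\mathrm D_{\rm KL}\Big(y_t\,\Big\|\,\frac{y_0+y_1}2\Big)\Big]\Big\}.\tag{5}$$

*Proof.* See Appendix B.1. ∎

After optimizing over $s$, the bounds (2), (3), and (5) are exactly those of [1, Theorem 1]. The $\ell_2$ part of that theorem assumes $\mathbb E_1[\Delta]\ge\mathbb E_0[\Delta]$, and its lower bound is
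$$\epsilon_{{\rm split},2}\ge\left(\frac{\mathbb E_0[\Delta]}{1+\sqrt{1+\mathrm D_{\chi^2}(P_1\|P_0)}}\right)^2.\tag{6}$$
Under that assumption, (6) follows from (4) with $s=1$. Thus Theorem 1 contains the original statement in full.

The proof also shows that a single integral determines the $\ell_1$ or $\ell_2$ benefit up to a constant factor.

**Corollary 1.** *For $q\in\{1,2\}$,*
$$2^{-q}\int\Delta^q m\,dP\le\epsilon_{{\rm split},q}\le\int\Delta^q m\,dP.$$

*Proof.* See Appendix B.2. ∎

To test sharpness, fix $\alpha,\delta\in(0,1]$ and take $\mathcal X=\{u,v\}$ with
$$P_0(\{u\})=\alpha,\quad P_1(\{u\})=1,\quad y_0\equiv0,\quad y_1(u)=\delta,\quad y_1(v)=0.$$
It is optimal to set $h(v)=0$ and $h(u)=z\in[0,\delta]$. The losses $\alpha z^q$ and $(\delta-z)^q$ move in opposite directions with $z$, so their maximum is smallest when they agree. This gives
$$\epsilon_{{\rm split},q}=\frac{\alpha\delta^q}{(1+\alpha^{1/q})^q}.$$

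- We have $\mathbb E_1[\Delta]=\delta$ and $1+\mathrm D_{\chi^2}(P_1\|P_0)=1/\alpha$. So (4) with $s=1$ is an equality for all $\alpha,\delta$, and no better bound in terms of these two quantities exists.
- We have $\mathbb E_0[\Delta]=\alpha\delta$. So (6) gives only $\alpha^2$ times the true value.
- We have $\int\Delta^qm\,dP=\alpha\delta^q$. Taking $\alpha=1$ and letting $\alpha\to0$ shows that both constants in Corollary 1 are optimal.

**Remark 1.** The following table compares the two proofs of the theorem.

| Bound | Route in [1] | Route here |
|---|---|---|
| Total variation upper bounds | Density-weighted classifier, a cubic inequality for the density ratio, and a computation for each loss | One display covering both losses |
| $\ell_1$ lower bound | Ky Fan's theorem, measurable selection, an exact dual formula, and Cauchy–Schwarz | Triangle inequality and Cauchy–Schwarz |
| $\ell_2$ lower bound | A constrained program, Gateaux derivatives, complementary slackness, estimates on the optimizer, and a choice of constraint level | The same triangle inequality and Cauchy–Schwarz |
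| $J\le\epsilon_{\rm split,KL}\le2J$ | The dual formula for one side and a separate computation for the other | One identity for both sides |

The exact formulas of [1, Lemma 2] are not needed. The constrained risk inequality [1, Lemma 3] is a by-product of (11) below.

## 4 A Complement on the False Error Rate

A second result of [1] is an exact formula for the false error rate. Duality is the content of that statement, but separation of convex sets in $\mathbb R^4$ is enough to prove it. We include this standard argument from statistical decision theory for completeness. Theorem 1 does not depend on it.

Assume $\Pr(Y=i,S=s)>0$ for all $i,s$, and put
$$r_{s,i}(h)\triangleq\mathbb E\big[|h(X)-i|\ \big|\ Y=i,S=s\big],\qquad \phi_{s,i}(x)\triangleq\frac{(1-i-y_s(x))\Pr(S=s\mid X=x)}{\Pr(Y=i,S=s)}.$$
Let $\epsilon_{\rm split,FER}$ be given by Definition 1 with $L_s=\max\{r_{s,0},r_{s,1}\}$. For a probability vector $\mu$ on $\{0,1\}^2$, define
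$$g(\mu)\triangleq\sum_s\mu_{s,1}+\mathbb E\Big[\Big(\sum_{s,i}\mu_{s,i}\phi_{s,i}(X)\Big)_-\Big].$$

**Theorem 2** ([1, Theorem 2]). *With $\mu$ ranging over probability vectors,*
$$\epsilon_{\rm split,FER}=\max_\mu g(\mu)-\max_{s}\ \max_{\mu:\ \mu_{s,0}+\mu_{s,1}=1}g(\mu).$$

*Proof.* See Appendix C. ∎

## 5 Conclusion and Future Work

The benefit-of-splitting bounds can be proved without locating an optimal group-blind classifier. Three explicit classifiers give the upper bounds, and one inequality and one identity give the lower bounds. With more than two groups, the lower bounds still apply to every pair. It would be useful to know when such pairwise comparisons capture the benefit up to a factor independent of the number of groups.

## Appendix A: The Divergences

- **Total variation distance:** $\mathrm D_{\rm TV}(P_0\|P_1)=\frac12\int|p_0-p_1|\,dP=1-\int m\,dP$.
- **Marton's divergence:** $d_2(P_{1-s}\|P_s)^2=\mathbb E_s[(1-p_{1-s}/p_s)_+^2]$.
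- **Chi-square divergence:** $1+\mathrm D_{\chi^2}(P_s\|P_{1-s})=\mathbb E_{1-s}[(p_s/p_{1-s})^2]$ if $P_s\ll P_{1-s}$. Otherwise it is infinite.
- **KL divergence:** $\mathrm D_{\rm KL}(Q\|R)=\int\log(dQ/dR)\,dQ\ge0$ if $Q\ll R$. Otherwise it is infinite. We identify a number $a\in[0,1]$ with the Bernoulli law having masses $a^{(1)}\triangleq a$ and $a^{(0)}\triangleq1-a$.
- **Jensen–Shannon divergence:** $\mathsf{JS}(Q_0\|Q_1)=\frac12\sum_t\mathrm D_{\rm KL}\big(Q_t\,\|\,\frac{Q_0+Q_1}2\big)$.

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

**Upper bounds.** Inserting $h=(y_0+y_1)/2$ in (1) gives the second entry of the minimum in both (2) and (5).

Now take $h=y_0$ where $p_0\ge p_1$, and $h=y_1$ elsewhere. Then $p_0|h-y_0|^q+p_1|h-y_1|^q=\Delta^qm$ pointwise. By Cauchy–Schwarz,
$$\epsilon_{{\rm split},q}\le L_0(h)+L_1(h)=\int\Delta^qm\,dP\le\Big(\int\Delta^{2q}m\,dP\Big)^{1/2}\Big(\int m\,dP\Big)^{1/2}.\tag{7}$$
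Since $m\le p_s$ and $\int m\,dP=1-\mathrm D_{\rm TV}(P_0\|P_1)$, this proves (2).

**Lower bounds.** Fix any classifier $h$ and write $e_t\triangleq|h-y_t|$. The triangle inequality gives
$$\Delta\le e_0+e_1.\tag{8}$$

For the $\ell_1$ loss, integrate (8) against $m\,dP$ and use $m\le p_t$:
$$\int\Delta m\,dP\le\mathbb E_0[e_0]+\mathbb E_1[e_1]\le2\max_tL_t(h).\tag{9}$$
Since $m=p_s-(p_s-p_{1-s})_+$, Cauchy–Schwarz gives
$$\int\Delta m\,dP=\mathbb E_s[\Delta]-\mathbb E_s\Big[\Delta\Big(1-\frac{p_{1-s}}{p_s}\Big)_+\Big]\ge\mathbb E_s[\Delta]-\sqrt{\mathbb E_s[\Delta^2]}\;d_2(P_{1-s}\|P_s).\tag{10}$$
As $h$ is arbitrary, (9) and (10) prove (3).

For the $\ell_2$ loss, we may assume that $B\triangleq\sqrt{1+\mathrm D_{\chi^2}(P_s\|P_{1-s})}$ is finite, so that $P_s\ll P_{1-s}$. Integrate (8) against $P_s$ and apply Cauchy–Schwarz to each term:
$$\mathbb E_s[\Delta]\le\mathbb E_s[e_s]+\mathbb E_{1-s}\Big[\frac{p_s}{p_{1-s}}\,e_{1-s}\Big]\le\sqrt{L_s(h)}+B\sqrt{L_{1-s}(h)}.\tag{11}$$
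The right side is at most $(1+B)\sqrt{\max_tL_t(h)}$, which proves (4).

**KL bounds.** Let $\bar y\triangleq(p_0y_0+p_1y_1)/2$, which is a classifier because $p_0+p_1=2$. With respect to $P$ times counting measure, $P_{X,Y|S=t}$ has density $f_t(x,i)=p_t(x)\,y_t^{(i)}(x)$. The average density $f\triangleq(f_0+f_1)/2$ equals $\bar y^{(i)}(x)$. So for any classifier $h$, wherever $f_t>0$,
$$\log\frac{y_t^{(i)}}{h^{(i)}}=\log\frac{f_t}{f}-\log p_t+\log\frac{\bar y^{(i)}}{h^{(i)}}.$$
Multiply by $f_t/2$, sum over $t$ and $i$, and integrate against $P$. The first two terms on the right give the two Jensen–Shannon terms of $J$, and therefore
$$\frac{L_0(h)+L_1(h)}2=J+\int\mathrm D_{\rm KL}(\bar y\|h)\,dP.\tag{12}$$
This remains valid when the losses are infinite. Indeed, the first two terms are bounded after multiplication by $f_t$, because $f_t/f$ and $p_t$ lie in $[0,2]$, where $z\log z$ is bounded.

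The integral in (12) is non-negative, so $\max_tL_t(h)\ge J$ for every $h$. It vanishes at $h=\bar y$, so $\max_tL_t(\bar y)\le L_0(\bar y)+L_1(\bar y)=2J$. This completes the proof of (5). ∎

### B.2 Proof of Corollary 1

The upper bound is part of (7). By (8) and convexity, $\Delta^q\le2^{q-1}(e_0^q+e_1^q)$. Integrating against $m\,dP$ gives $\int\Delta^qm\,dP\le2^q\max_tL_t(h)$ for every $h$. ∎

## Appendix C: Proof for Section 4

Bayes' rule gives $r_{s,i}(h)=i+\mathbb E[\phi_{s,i}(X)h(X)]$. Hence $g(\mu)=\min_h\mu\cdot r(h)$, with the minimum attained by the indicator of $\{\sum_{s,i}\mu_{s,i}\phi_{s,i}<0\}$.

Fix a nonempty $I\subseteq\{0,1\}^2$ and let $V_I\triangleq\inf_h\max_{j\in I}r_j(h)$. An average is at most a maximum, so $g(\mu)\le V_I$ for every probability vector $\mu$ supported on $I$.

For the reverse inequality, note that $K\triangleq\{(r_j(h))_{j\in I}:h\text{ a classifier}\}$ is convex, because $r$ is affine. By the definition of $V_I$, it is disjoint from the convex set $O\triangleq\{z\in\mathbb R^I:z_j<V_I\text{ for all }j\}$. Two disjoint nonempty convex sets in a Euclidean space can be separated by a hyperplane. Thus some $\mu\ne0$ satisfies $\mu\cdot z\le\mu\cdot k$ for all $z\in O$ and $k\in K$.

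Sending $z_j\to-\infty$ shows that $\mu_j\ge0$, so we may normalize $\mu$ to a probability vector. Sending $z\to(V_I,\dots,V_I)$ then gives $V_I\le g(\mu)$. Therefore $V_I$ is the maximum of $g$ over probability vectors supported on $I$. Theorem 2 follows, since by definition
$$\epsilon_{\rm split,FER}=V_{\{0,1\}^2}-\max_sV_{\{s\}\times\{0,1\}}.\qquad∎$$
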